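\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}

\title{The Price of Short Memory in Moving Target Defense:\\ Limits, Guarantees, and Constructions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zero-determinant (ZD) strategies have been proposed for moving target defense, with the memory-one strong Stackelberg equilibrium (SSE) as their performance ceiling. We determine how far this ceiling can lie below the best commitment with unrestricted memory. We consider repeated security games with $K$ targets, one protection, long-run average utilities, and ties broken for the defender. The defender prefers an attacked target to be covered, and the attacker prefers it to be uncovered. As a fraction of the defender's utility range, the best memory-one commitment loses at most $2/3$, and this constant is sharp for two targets. For $K$ targets, the worst-case loss lies between $2/9$ and $1/4+O(K^{-1/2})$. Both upper bounds come from explicit strategies. In contrast, a ZD strategy enforcing a nonzero relation never earns more than the one-shot maximin value against a best response, and it can lose almost the whole range relative to the SSE. Finally, when the defender remembers $n$ stages and chooses its initial memory, the worst-case loss is $\Theta(1/n)$, uniformly in $K$.
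\end{abstract}

\section{Introduction}

In moving target defense (MTD), a defender keeps relocating a scarce protection among several targets. Since an attacker can study the relocation rule before acting, the rule is usually modeled as a commitment in a repeated security game. The rule may react to past attacks. It can therefore reward an attacker who behaves in a tolerable way and punish one who does not.

Cheng, Chen, Hong, Cao, and Skoglund \cite{source} study this game for memory-one rules, which depend only on the latest pair of actions. Their benchmark is the strong Stackelberg equilibrium (SSE) within that class, which they express as a non-convex mixed-integer program. As an inexpensive substitute they propose zero-determinant (ZD) strategies \cite{press}, and they show that the SSE utility bounds the utility of every ZD strategy \cite[Theorem 2]{source}.

This leaves two gaps unquantified. One separates ZD strategies from the SSE, and it measures what a better memory-one design could gain. The other separates the SSE from the best commitment with unrestricted memory, and no memory-one design can close it. The second gap has a simple cause. A memory-one defender can store information only in the position of its protection, and it also needs that position for interception.

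In this paper, we bound both gaps. The game is that of \cite{source}, with one protection and ties broken for the defender. We assume, as is standard \cite{korzhyk}, that covering the attacked target helps the defender and hurts the attacker. Only the first of these conditions is imposed in \cite{source}, but its Internet of Things (IoT) application satisfies both. Losses are measured as fractions of the defender's utility range.

Our contributions are the following.
\begin{itemize}
\item Every ZD strategy that enforces a nonzero relation makes the attacker's best response minimize the defender's utility. It therefore never beats the best memoryless defense (Theorem~\ref{th:zd}). For every number $K\geq2$ of targets, its loss relative to the SSE can approach $1$ (Example~\ref{ex:zd}).

\item An explicit memory-one strategy loses at most $2/3$ relative to unrestricted commitment (Theorem~\ref{th:upper}). A two-target example shows that $2/3$ is best possible, and that the loss can approach $1$ if coverage need not hurt the attacker (Theorem~\ref{th:lower}). With many targets, the worst-case loss lies between $2/9$ and $1/4+O(K^{-1/2})$ (Theorem~\ref{th:many}).

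\item If the defender remembers $n$ stages and chooses its initial memory, the worst-case loss is at least $1/(20n)$ and, for $n\geq3$, at most $3/(n-2)$. Both bounds hold for every $K\geq2$ (Theorem~\ref{th:n}).
\end{itemize}

\textbf{Related work:} The closest results concern commitment in repeated games, bounded memory, and ZD strategies.

\textit{SSE strategy:} Zuo and Tang \cite{zuo} characterized the optimal commitment to a machine strategy by a linear program, which is our benchmark. They also considered players whose machines record different amounts of history. Collina, Arunachaleswaran, and Kearns \cite{collina} bounded the rate at which finitely repeated games approach the same value. Both works support a prescribed play by a threat, as Littman and Stone \cite{littman} did for Nash equilibria, and so do we. Their automata can record a deviation in an internal state, whereas our defender sees only recent actions. In stochastic games, stationary commitments are known to be suboptimal in general \cite{vorobeychik}. We are not aware of an earlier sharp constant for memory one, or of a tight worst-case rate in the memory length, for repeated security games.

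\textit{Bounded memory:} Folk theorems with bounded recall were proved by Mailath and Olszewski \cite{mailath} and by Barlo, Carmona, and Sabourian \cite{barlo}. From this literature we take the idea of marking phases of play by recognizable sequences of actions. There the memory length may depend on the game. Here it is fixed first, and the bounds are uniform over games.

\textit{ZD strategy:} ZD strategies are due to Press and Dyson \cite{press}. Ueda \cite{ueda} characterized their existence by a sign condition on two actions, whose necessity is the first step in our proof of Theorem~\ref{th:zd}. Cheng, Chen, and Hong \cite{cheng} compared ZD and SSE utilities for two targets, and \cite{source} extended the study to many targets.

\textbf{Organization:} Section II sets up the game and the benchmark. Sections III, IV, and V treat ZD, memory-one, and memory-$n$ strategies, respectively. Section VI concludes. The proofs are in the Appendix.

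\section{Preliminary and formulation}

This section describes the game, extends the SSE utility to longer memory, and defines the quantity to be bounded.

\subsection{Security game formulation}

Let $[K]=\{1,\dots,K\}$ with $K\geq2$. At each stage, the defender covers a target $d$ while the attacker attacks a target $a$. Both then observe the \emph{profile} $(d,a)\in E=[K]^2$. The stage utilities are
\[
\big(u_d(d,a),u_a(d,a)\big)=
\begin{cases}
\big(U_d^c(a),U_a^c(a)\big), & d=a,\\
\big(U_d^u(a),U_a^u(a)\big), & d\neq a.
\end{cases}
\]
We extend them linearly to mixed actions and to distributions on $E$. We write $\mathbf 1_k$ for the mixed action that covers $k$ with certainty.

A \emph{window} $w\in E^n$ lists the last $n$ profiles, oldest first. Dropping its oldest profile and appending $e$ gives the window $w\cdot e$. A \emph{memory-$n$ strategy} of the defender consists of mixed actions $\pi_d(\cdot|w)$, $w\in E^n$, and an initial window $w_0$. The case $n=0$ is a memoryless defense. Against an attacker strategy $\pi_a(\cdot|w)$, the defender's long-run utility is
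\[
\bar u_d(\pi_d,\pi_a)=\lim_{T\to\infty}\frac1T\,\mathbb E\sum\nolimits_{t=1}^{T}u_d(d_t,a_t),
\]
and $\bar u_a$ is defined in the same way.

\subsection{Revisiting SSE strategy}

Given $\pi_d$, the attacker faces a finite Markov decision process on windows. Hence some strategy $\pi_a(\cdot|w)$ is optimal among all history-dependent strategies \cite[Sec.~9.1]{puterman}. Let $\mathbf{BR}(\pi_d)$ be the set of these best responses.

\begin{definition}
The memory-$n$ commitment value is
\[
V_n=\sup\{\bar u_d(\pi_d,\pi_a):\ \pi_d\text{ has memory }n,\ \pi_a\in\mathbf{BR}(\pi_d)\}.
\]
\end{definition}

Thus $V_0\leq V_1\leq\cdots$, where $V_0$ is the one-shot SSE utility and $V_1$ is the SSE utility of \cite{source}. That paper leaves the initial profile unspecified. Our results for $n=1$ do not depend on this convention, because both the impossibility proofs and the constructions apply to every initial profile.

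Let $v=\min_x\max_a u_a(x,a)$ be the attacker's minmax value, and fix a mixed action $p$ that attains it. The value of unrestricted commitment is given by the linear program of \cite{zuo},
\begin{equation}\label{eq:lp}
V_\infty=\max\{u_d(\mu):\ \mu\text{ is a distribution on }E,\ u_a(\mu)\geq v\}.
\end{equation}
The attacker can secure $v$ in expectation at every stage. The long-run frequencies of a best response are therefore feasible in \eqref{eq:lp}, and $V_n\leq V_\infty$.

Our main tool is the Bellman inequality for a defender strategy $\pi$, a number $g$, and a \emph{potential} $h$ on windows:
\begin{equation}\label{eq:B}
g+h(w)\ \geq\ \sum\nolimits_{d}\pi(d|w)\big[u_a(d,a)+h(w\cdot(d,a))\big].
\end{equation}
We call its right side the \emph{return} of attack $a$ at $w$. The next lemma is proved in Appendix~\ref{app:cert}.

\begin{lemma}[Potentials]\label{le:cert}
Let $\pi_d$ be a memory-$n$ strategy.
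\begin{enumerate}
\item[(i)] Suppose that $\pi_d$ satisfies \eqref{eq:B} for all $a$ on a set of windows that contains $w_0$ and that play cannot leave. Then no attacker strategy earns more than $g$.
\item[(ii)] Let $\pi_a\in\mathbf{BR}(\pi_d)$. There are a memory-$n$ strategy $\pi$, a number $g\geq v$, and a potential with $\min h=0$ that satisfy \eqref{eq:B} for all $w$ and $a$. Moreover, the chain induced by $(\pi,\pi_a)$ has a stationary distribution $m$ whose profile frequencies $\mu$ satisfy
\[
u_a(\mu)=g,\qquad u_d(\mu)\geq\bar u_d(\pi_d,\pi_a),
\]
and \eqref{eq:B} is an equality whenever $m(w)\pi_a(a|w)>0$.
\end{enumerate}
\end{lemma}

\subsection{Problem statement}

We work under the two standard conditions on security games \cite{korzhyk}.

\begin{assumption}\label{as:1}
$U_d^c(k)>U_d^u(k)$ for every $k\in[K]$.
\end{assumption}

\begin{assumption}\label{as:2}
$U_a^c(k)<U_a^u(k)$ for every $k\in[K]$.
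\end{assumption}

Let $R=\max u_d-\min u_d$ be the defender's utility range. The \emph{price of memory $n$} is
\[
\Gamma_n(K)=\sup\frac{V_\infty-V_n}{R},
\]
where the supremum runs over all $K$-target games that satisfy both assumptions.

\textbf{Problem 1:} Determine how large $\Gamma_n(K)$ is, and how much more is lost by using a ZD strategy.

\section{Limit of ZD strategy}

We begin with the strategies proposed in \cite{source}. Written entry by entry, their definition is as follows.

\begin{definition}\label{def:zd}
A memory-one strategy $\pi_d$ is a ZD strategy if there are $(\alpha,\beta,\gamma)\neq(0,0,0)$ and $\phi_1,\dots,\phi_K$ such that, for all $(i,j)\in E$,
\begin{equation}\label{eq:zd}
\sum\nolimits_k\phi_k\pi_d(k|i,j)-\phi_i=\alpha u_d(i,j)+\beta u_a(i,j)+\gamma .
\end{equation}
\end{definition}

We exclude the zero triple because every strategy satisfies \eqref{eq:zd} with it and $\phi=0$. Along the play, the left side of \eqref{eq:zd} telescopes in expectation. Hence $\alpha\bar u_d+\beta\bar u_a+\gamma=0$ against every $\pi_a$. A relation of positive slope would align the attacker's interest with the defender's. The following theorem, proved in Appendix~\ref{app:zd}, shows that the slope is always negative.

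\begin{theorem}[Maximin ceiling for ZD]\label{th:zd}
Under Assumptions \ref{as:1} and \ref{as:2}, every ZD strategy $\pi_d$ has $\alpha\beta>0$. For every $\pi_a\in\mathbf{BR}(\pi_d)$,
\[
\bar u_d(\pi_d,\pi_a)\leq\max_x\min_a u_d(x,a)\leq V_0 .
\]
\end{theorem}

The resulting gap to the SSE can be almost the whole range, even when ZD strategies exist.

\begin{example}\label{ex:zd}
Let $K\geq2$ and $0<\varepsilon<1$. Give the defender the utilities
\begin{equation}\label{eq:defender}
U_d^c(1)=1,\qquad U_d^c(k)=\varepsilon\ \ (k\geq2),\qquad U_d^u(k)=0\ \ (k\geq1).
\end{equation}
Let $(U_a^c(k),U_a^u(k))$ be $(-\varepsilon,1)$ for $k=1$ and $(-\varepsilon^2,0)$ for $k\geq2$. Consider the rule that moves the protection to target $1$ after an attack on it and otherwise stays put. It satisfies \eqref{eq:zd} with $(\alpha,\beta,\gamma)=(\varepsilon,1,0)$ and $\phi=(1,0,\dots,0)$, so ZD strategies exist. By Theorem~\ref{th:zd}, each earns at most $\varepsilon$. On the other hand, if target $1$ is covered with constant probability $1/(1+\varepsilon)$, attacking it is a best response. Thus $V_1\geq V_0\geq1/(1+\varepsilon)$.
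\end{example}

\begin{remark}
Under both assumptions, the program for ideal ZD strategies \cite[(11)]{source} has only the zero solution, since it requires $\alpha\leq0\leq\beta$ and implies \eqref{eq:signs} below. In Example~\ref{ex:zd}, the program for optimal ZD strategies \cite[(12)]{source} has value $1$, attained by the above parameters and $(u_d,u_a)=(1,-\varepsilon)$. Its value is therefore not always attainable against a best response, contrary to a step in the proof of \cite[Theorem 4]{source}.
\end{remark}

\section{Price of memory one}

We now allow all memory-one strategies and compare the SSE with unrestricted commitment.

\subsection{Structure of the benchmark}

Positive affine changes of utilities do not affect $(V_\infty-V_n)/R$. Under Assumption~\ref{as:2}, uniform coverage shows that $v<\max u_a$. We may therefore normalize
\begin{equation}\label{eq:norm}
\min u_d=0,\quad\max u_d=1,\quad v=0,\quad\max u_a=1 .
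\end{equation}
Write $r_k=U_a^u(k)$ and $r_k^+=\max\{r_k,0\}$. Let $W_0\leq V_0$ be the defender's utility from playing $p$ at every stage, with ties broken in its favor. The next lemma is proved in Appendix~\ref{app:two}. Its first claim is the usual equalizing form of minmax coverage \cite{kiekintveld}.

\begin{lemma}[Two-profile optimum]\label{le:two}
Under Assumptions \ref{as:1} and \ref{as:2} and normalization \eqref{eq:norm}, we have $p_l=r_l^+/(r_l-U_a^c(l))$ for all $l$. Either $W_0=V_\infty$, or there are distinct targets $k,j$ and a profile $e^-$ in which $k$ is attacked, such that $\varepsilon=-u_a(e^-)>0$, $r=r_j>0$, and
\[
V_\infty=\theta U+(1-\theta)U',\qquad\text{where}\quad \theta=\frac r{r+\varepsilon},\quad U=u_d(e^-),\quad U'=U_d^u(j).
\]
In the second case, $W_0\geq\max\{U',p_kU\}$, and consequently
\begin{equation}\label{eq:star}
V_\infty-V_1\leq\theta(U-V_1)\leq\theta(1-p_k).
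\end{equation}
\end{lemma}

In words, the unrestricted defender asks for unprofitable attacks on $k$ and pays for them by conceding attacks on $j$. A memory-one defender has to imitate this trade with only the last profile as a record of what it owes.

\subsection{The sharp constant}

The following guarantee is proved in Appendix~\ref{app:upper}.

\begin{theorem}[Guarantee for memory one]\label{th:upper}
Under Assumptions \ref{as:1} and \ref{as:2}, every game has a memory-one strategy and a best response to it that give the defender at least $V_\infty-\frac23R$.
\end{theorem}

In the critical case, $e^-=(k,k)$ and $\varepsilon$ is small. The strategy then covers $k$ with probability about $1/2$ until an attack is intercepted, concedes one attack, and starts again. About one third of the stages are interceptions. The next game shows that this fraction cannot be raised.

\begin{example}\label{ex:main}
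Let $K=2$, $0<\varepsilon<1$, and $M\geq0$. The pairs $(u_d,u_a)$ are
\[
\begin{array}{c|cc}
 & a=1 & a=2\\ \hline
d=1 & (1,-\varepsilon) & (0,1)\\
d=2 & (0,-M) & (\varepsilon,0)
\end{array}
\]
Here $R=1$ and $v=0$. Mixing the two profiles of the first row gives $V_\infty\geq1/(1+\varepsilon)$. Assumption~\ref{as:1} always holds, and Assumption~\ref{as:2} holds when $M=0$.
\end{example}

\begin{theorem}[Limit of memory one]\label{th:lower}
In Example~\ref{ex:main}, $V_1\leq\frac13+\varepsilon$. If $M>0$, then also $V_1\leq\frac1M+\varepsilon$. If $M=0$, then $V_2\geq1/(1+2\varepsilon)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $M=0$ and $\varepsilon\to0$, this one family separates all three classes: ZD utilities tend to $0$, the SSE utility tends to $1/3$, and the memory-two value tends to $1$. Letting also $M\to\infty$ gives the second claim of the following corollary.

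\begin{corollary}[Exact price]
$\max_{K\geq2}\Gamma_1(K)=\Gamma_1(2)=2/3$. Over games that satisfy only Assumption~\ref{as:1}, the supremum of $(V_\infty-V_1)/R$ is $1$.
\end{corollary}

\subsection{Many targets}

When $K$ is large, some targets are rarely covered by $p$, and covering one of them can serve as a message to the next stage. This lowers the price but does not remove it, as we prove in Appendix~\ref{app:many}.

\begin{theorem}[Price with many targets]\label{th:many}
For every $K\geq2$, $\Gamma_1(K)\geq2/9$. For every $K\geq4$,
\[
\Gamma_1(K)\leq\frac14+\frac{19}{\sqrt{K-3}} .
\]
\end{theorem}

A loss persists because an interception at $k$ is always the same profile $(k,k)$, so it cannot carry a message. The constant $19$ is not optimized, and the upper bound improves on $2/3$ only for $K$ in the thousands.

\begin{remark}
The strategies behind Theorems~\ref{th:upper} and~\ref{th:many} require no mixed-integer program. One finds $v$ and $p$ by sorting the values $U_a^u(k)$, and solves \eqref{eq:lp} by examining pairs of the $2K$ utility vectors. The proofs then list a constant number of candidates, each with at most four distinct mixed actions and an explicit guarantee. The candidate with the best guarantee meets the stated bound, and it is found with $O(K^2)$ arithmetic operations and one square root. Since $V_1\leq V_\infty$, the same bound holds for its loss relative to the SSE.
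\end{remark}

\section{Price of longer memory}

Two stages of memory almost close the gap in Example~\ref{ex:main} with $M=0$. No fixed memory length closes it in every game. The next theorem, proved in Appendix~\ref{app:n}, gives the order of the remaining loss.

\begin{theorem}[Price of memory $n$]\label{th:n}
Let $K\geq2$. Then
\[
\Gamma_n(K)\geq\frac1{20n}\quad(n\geq1),\qquad\qquad \Gamma_n(K)\leq\frac3{n-2}\quad(n\geq3).
\]
The lower bound holds even when the defender's utility is its interception rate. The inequality $V_\infty-V_n\leq3R/(n-2)$ holds for arbitrary utility functions on $E$, without Assumptions \ref{as:1} and \ref{as:2}.
\end{theorem}

For the upper bound, a punishing defender reminds itself of the deviation by playing a three-stage marker once per window. The attacker can exploit these stages, so compliance must pay slightly more. The extra payment is made through the attacker's most valuable profile, which makes the bound independent of the attacker's utilities. For the lower bound, we choose a game in which the play desired by the defender often looks like minmax play for $n$ consecutive stages.

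\section{Conclusion}

We measured how much the ZD approach to MTD can be improved in standard security games with one protection. Against a best response, ZD strategies do no better than a memoryless defense. Explicit memory-one strategies come within $2/3$ of the utility range of unrestricted commitment, and the SSE itself admits no better uniform guarantee. Memory of order $1/\eta$ is necessary and sufficient for a worst-case loss of $\eta$. The exact values of $\Gamma_1(K)$ for $K\geq3$ and the sharp constant in the $1/n$ rate are left open.

\appendix

\subsection{Proof of Lemma \ref{le:cert}}\label{app:cert}

Part (i) follows by summing \eqref{eq:B} along the play and taking expectations, since the potential telescopes and is bounded.

For (ii), let $g^*(w)$ be the attacker's optimal long-run utility from $w$. By the multichain optimality equations for finite Markov decision processes \cite[Sec.~9.1]{puterman}, there is a function $h^0$ such that, for all $w$ and $a$,
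\begin{align*}
g^*(w)&\geq\sum\nolimits_d\pi_d(d|w)\,g^*(w\cdot(d,a)),\\
g^*(w)+h^0(w)&\geq\sum\nolimits_d\pi_d(d|w)\big[u_a(d,a)+h^0(w\cdot(d,a))\big].
\end{align*}
By the first inequality, the second remains true for $h^1=h^0+Lg^*$ with any $L\geq0$.

The utility $\bar u_d(\pi_d,\pi_a)$ is an average over the recurrent classes reached from $w_0$. Choose such a class $C$ on which the defender's mean utility is at least $\bar u_d(\pi_d,\pi_a)$. Let $m$ be its stationary distribution, and let $g$ be the attacker's mean utility on it. Then $g^*=g$ on $C$. Otherwise, the attacker could improve on $\pi_a$ by switching to an optimal strategy upon reaching a window of $C$ with $g^*>g$. In particular, $g\geq v$.

Take $L$ so large that $h^1(w)>\bar h:=\max_Ch^1$ whenever $g^*(w)>g$. Put $h=\min\{h^1,\bar h\}$. Let $\pi$ equal $\pi_d$ where $h^1\leq\bar h$, and $p$ elsewhere. At windows of the first kind, \eqref{eq:B} holds because $g^*(w)\leq g$, $h(w)=h^1(w)$, and $h\leq h^1$. At the other windows, every return is at most $v+\bar h\leq g+h(w)$.

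Play on $C$ is unchanged. Under $m$ and $\pi_a$, both sides of \eqref{eq:B} have mean $g+\sum_wm(w)h(w)$, so equality holds on the support. Finally, subtract $\min h$ from $h$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:zd}}\label{app:zd}

Choose distinct $i_1,i_2$ such that $\phi_{i_1}$ is maximal and $\phi_{i_2}$ is minimal. The left side of \eqref{eq:zd} is nonpositive when $i=i_1$ and nonnegative when $i=i_2$. Put
\[
D(k)=\alpha\big(U_d^c(k)-U_d^u(k)\big)-\beta\big(U_a^u(k)-U_a^c(k)\big).
\]
Comparing the two rows at $j=i_1$ and at $j=i_2$ gives
\begin{equation}\label{eq:signs}
D(i_1)\leq0\leq D(i_2).
\end{equation}
Both differences in $D(k)$ are positive by the assumptions. If $\alpha\beta\leq0$ and $(\alpha,\beta)\neq(0,0)$, then all $D(k)$ have the same strict sign, contradicting \eqref{eq:signs}. If $\alpha=\beta=0$, the two rows force $\gamma=0$, which is excluded. Hence $\alpha\beta>0$.

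Since $\alpha\bar u_d+\beta\bar u_a+\gamma=0$, a best response minimizes $\bar u_d(\pi_d,\cdot)$. One available strategy attacks, at each $w$, a target minimizing $u_d(\pi_d(\cdot|w),a)$. It holds the defender to at most $\max_x\min_au_d(x,a)$. Committing to a maximin action shows that this number is at most $V_0$. \hfill$\square$

\subsection{Proof of Lemma \ref{le:two}}\label{app:two}

From $u_a(p,l)\leq0$ we get $p_l\geq r_l^+/(r_l-U_a^c(l))$. If these lower bounds summed to less than $1$, spreading the remaining probability evenly would make every attack strictly unprofitable, contrary to $v=0$. So they are equalities. In particular, every $l$ with $r_l\geq0$ is a best response to $p$.

Consider a profile $(d,a)$ with $u_a(d,a)\geq0$. If $d\neq a$, then $r_a\geq0$ and $W_0\geq u_d(p,a)\geq U_d^u(a)$. If $d=a$, the formula for $p_a$ forces $U_a^c(a)=0$ and $p_a=1$. In both cases, $u_d(d,a)\leq W_0$.

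An optimal vertex of \eqref{eq:lp} is either a single profile with $u_a\geq0$, or a zero-mean mixture of two profiles with $u_a(e^-)<0<u_a(e^+)$. In the first case, $W_0=V_\infty$. In the second, the previous paragraph shows that $e^+$ is an uncovered attack on some $j$ and that $U'\leq W_0$. The weight of $e^-$ is $\theta$. If $k=j$, then $e^-=(k,k)$ and $\theta=p_k$, so $V_\infty=u_d(p,k)\leq W_0$.

If $p_k>0$, then $r_k>0$ and $e^-=(k,k)$, so $W_0\geq u_d(p,k)\geq p_kU$. This bound is trivial if $p_k=0$. Now \eqref{eq:star} follows from $V_1\geq W_0$ and $U\leq1$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:upper}}\label{app:upper}

Use the notation of Lemma~\ref{le:two}. The strategy $p$ already suffices unless we are in the second case of that lemma with $\theta>2/3$ and $p_k<1/3$. So assume these inequalities. They imply $\varepsilon<r/2\leq1/2$ and $r_k<\varepsilon/2$. Fix a target $j^*$ with $r_{j^*}=1$; then $j^*\neq k$.

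Let $p^{i\to i'}$ denote $p$ with the probability of $i$ moved to $i'$. By Assumption~\ref{as:2}, $u_a(p^{i\to i'},l)\leq0$ for all $l\neq i$.

\emph{An alternating strategy.} Take $i\in\{j,j^*\}$. Put $x=(r_i-\varepsilon)/2$ if $e^-=(k,k)$, and $x=0$ otherwise. After an attack on $k$, play $p^{i\to k}$. After any other attack, play $x\mathbf 1_k+(1-x)p$.

Let $s$ be the attacker's expected utility for attacking $k$ against the latter action. Then $-\varepsilon\leq s\leq0$. Put $g=(r_i+s)/2$, so that $g\geq x\geq0$. Set $h=g-s$ after an attack on $k$, and $h=0$ otherwise. We check \eqref{eq:B}.
\begin{itemize}
\item After an attack on $k$, attack $i$ returns $r_i=g+h$. Attack $k$ returns at most $h$, and every other attack returns at most $0$.
\item After any other attack, attack $k$ returns $g$, and every other attack returns at most $x\leq g$.
\end{itemize}
By Lemma~\ref{le:cert}(i), alternating between $k$ and $i$ is a best response from every initial profile.

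\emph{Case 1: $e^-$ is uncovered.} Then $p_k=0$, and the alternating strategy earns at least $U/2$. By \eqref{eq:star}, the loss is at most $1/2$.

\emph{Case 2: $e^-=(k,k)$ and $1/7\leq\varepsilon<1/2$.} The choices $i=j^*$ and $i=j$ give
\[
V_1\geq\frac{1-\varepsilon}4U,\qquad V_1\geq\frac{r-\varepsilon}4U+\frac{U'}2 .
\]
Average these bounds with weights $2\theta-1$ and $2(1-\theta)$. The term $U'$ cancels in the loss, leaving
\[
V_\infty-V_1\leq U\left[\frac{3+\varepsilon}4-\frac{\varepsilon(1+r)}{2(r+\varepsilon)}\right]\leq\frac{3+\varepsilon}4-\frac{\varepsilon}{1+\varepsilon}.
\]
The last step uses $(1+r)(1+\varepsilon)\geq2(r+\varepsilon)$ and $0\leq U\leq1$. The final expression is convex in $\varepsilon$. Its values at $1/7$ and $1/2$ are $37/56$ and $13/24$, both less than $2/3$.

\emph{Case 3: $e^-=(k,k)$ and $\varepsilon<1/7$.} Write $\rho=r_k\in(-\varepsilon,\varepsilon/2)$ and $p'=p^{k\to j^*}$. Put
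\[
x=\frac{1-2\varepsilon}{2+2\varepsilon}\in\Big(\frac5{16},\frac12\Big),\qquad g=\frac{x(1-\varepsilon)+(1-x)\rho}{1+x},\qquad b=g-\rho .
\]
Then $(1+x)g\geq x-\varepsilon>0$ and $(1+x)b=x(1-\varepsilon-2\rho)>0$. Define the strategy and the potential as follows:
\[
\begin{array}{l|c|c}
\text{last profile} & \text{mixed action} & h\\ \hline
(k,k) & \mathbf 1_k & 1-\rho\\
(k,j^*),\text{ or }(d,k)\text{ with }d\neq k & x\mathbf 1_k+(1-x)p' & b\\
\text{any other} & p' & 0
\end{array}
\]
In the first row, attack $j^*$ returns $1+b=g+h$, attack $k$ returns $h-\varepsilon$, and the others return at most $1$. In the third row, attack $k$ returns $\rho+b=g$, and the others return at most $0$. In the second row, attack $k$ returns
\[
x(1-\rho-\varepsilon)+(1-x)(\rho+b)=g+b,
\]
and the others return at most $x(1+b)$. Using $\rho>-\varepsilon$ and $1-2x=2\varepsilon(1+x)$, we obtain
\begin{align*}
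(1+x)\big[g+b-x(1+b)\big]&=x(1-2x)-\varepsilon x(2-x)+(1-x)(1-2x)\rho\\
&\geq x(1-2x)-\varepsilon(1-x+x^2)=\varepsilon(x^2+3x-1).
\end{align*}
This is positive because $x>5/16$. Thus \eqref{eq:B} holds everywhere.

Attacking $j^*$ after $(k,k)$ and $k$ otherwise gives equality in every row, so it is a best response from every initial profile. The play enters the first two rows. It moves from the second to the first with probability $x$ and then returns at once. Hence $(k,k)$ has frequency $x/(1+x)=(1-2\varepsilon)/3$. By \eqref{eq:star} and $\theta\leq1/(1+\varepsilon)$, the loss is at most
\[
\theta\Big(1-\frac{1-2\varepsilon}3\Big)\leq\frac23 .
\]
In all three cases, $V_1$ may be replaced by the best utility among $p$ and the strategies just constructed. One of them therefore attains the bound. \hfill$\square$

\subsection{Proof of Theorem \ref{th:lower}}\label{app:lower}

\emph{Memory one.} Apply Lemma~\ref{le:cert}(ii) to any memory-one strategy and best response, and write $\mu_{da}=\mu(d,a)$. The defender earns at most $\mu_{11}+\varepsilon$, so it suffices to prove $3\mu_{11}\leq1$ and $M\mu_{11}\leq1$. We may assume $\mu_{11}>0$. Then
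\begin{equation}\label{eq:g}
0\leq g=\mu_{12}-\varepsilon\mu_{11}-M\mu_{21}<1 .
\end{equation}
Put $H=h(1,1)-\varepsilon$, $b=h(2,1)-M$, $T=1+h(1,2)$, and $z=h(2,2)$. If target $1$ is covered with probability $x$, the two attacks return
\[
F_1(x)=xH+(1-x)b,\qquad F_2(x)=xT+(1-x)z .
\]
Let $x_0$ be the probability used at a window with $h=0$. Then $F_1(x_0)\leq g$ and $F_2(x_0)\leq g$. As $T\geq1>g$, it follows that $z\leq g<T$.

Call $x$ \emph{active} if it is used at a window $w$ with $m(w)\pi_a(1|w)>0$. By the equality in \eqref{eq:B}, an active $x$ satisfies
\begin{equation}\label{eq:active}
F_1(x)\geq F_2(x)\geq xT\geq x .
\end{equation}
Let $t=\mu_{11}+\mu_{21}$ be the frequency of attacks on target $1$.

Suppose first that $H\geq b$. Then $b\leq F_1(x_0)\leq g$. Also $F_1\leq H<g+h(1,1)$, so $(1,1)$ is always followed by an attack on target $2$. This gives $\mu_{11}\leq1-t$. It also gives $g+h(1,1)\leq\max F_2=T$, that is, $T-H\geq g+\varepsilon$. By \eqref{eq:active}, every active $x$ satisfies
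\[
x(g+\varepsilon)\leq x(T-H)\leq(1-x)b\leq(1-x)g .
\]
Hence $x\leq1/2$, and so $\mu_{11}\leq\mu_{21}$. Therefore $3\mu_{11}\leq\mu_{11}+\mu_{21}+(1-t)=1$. By \eqref{eq:g}, $M\mu_{11}\leq M\mu_{21}\leq1$.

Suppose next that $H<b$, so that $F_1$ is decreasing. Every active $x$ is at most $g$. Indeed, if $x\leq x_0$, then $x\leq x_0\leq F_2(x_0)\leq g$. If $x>x_0$, then $x\leq F_1(x)\leq F_1(x_0)\leq g$. Thus $\mu_{11}\leq gt$ and $\mu_{21}\geq(1-g)t$. By \eqref{eq:g}, $g\leq1-t$, so $\mu_{11}\leq1/4$. Again by \eqref{eq:g}, $M(1-g)t\leq M\mu_{21}\leq1-g$, so $M\mu_{11}\leq Mt\leq1$.

\emph{Memory two.} Let $M=0$, and abbreviate $\mathsf A=(1,1)$, $\mathsf B=(2,1)$, and $\mathsf C=(1,2)$. Start at $\mathsf{AA}$ and use the following strategy:
\[
\begin{array}{l|c|c|c|c}
\text{window} & \pi_d(1|w) & h & \text{return of attack }1 & \text{return of attack }2\\ \hline
\text{ends in }\mathsf A & 1-\varepsilon & 1+\varepsilon & 1+\varepsilon & 1-\varepsilon\\
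\mathsf{AB} & 1 & 2 & 1 & 2\\
\mathsf{BC} & 1 & 1 & 1 & 1\\
\text{any other} & 0 & 0 & 0 & 0
\end{array}
\]
The table verifies \eqref{eq:B} with $g=0$. Attacking target $2$ at $\mathsf{AB}$ and target $1$ elsewhere gives equality, so it is a best response. The play consists of runs of $\mathsf A$ of mean length $1/\varepsilon$, separated by $\mathsf{BC}$. The defender therefore earns $1/(1+2\varepsilon)$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:many}}\label{app:many}

\emph{Lower bound.} Give the defender the utilities \eqref{eq:defender}. Let $(U_a^c(k),U_a^u(k))$ be $(-1,1)$ for $k=1$, $(-3,3)$ for $k=2$, and $(-4,-3)$ for $k\geq3$. Then $v=0$, and mixing the profiles $(1,1)$ and $(1,2)$ gives $V_\infty\geq3/4$.

Apply Lemma~\ref{le:cert}(ii) with $n=1$. Put $f=\mu(1,1)$, $b=\mu(2,1)$, and $z=\sum_{a\geq2}\mu(2,a)$. We show that $f\leq19/36$. This gives $V_\infty-V_1\geq2/9-\varepsilon$, and we let $\varepsilon\to0$.

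No profile pays the attacker more than $3$, so
\begin{equation}\label{eq:budget}
4f+2(b+3z)\leq3-g .
\end{equation}
If $g\geq1$, then $f\leq1/2$. Assume therefore that $0\leq g<1$, and put $H=h(1,1)$ and $G=h(2,1)$. Inequality \eqref{eq:B} for attack $2$ gives
\begin{equation}\label{eq:cover}
6\pi(2|w)\geq3-g-h(w)\quad\text{for all }w.
\end{equation}
Let $x$ be the mixed action at a window with $h=0$. Then $x_2\geq(3-g)/6$ and $x_1\leq(3+g)/6$. Attack $1$ there gives $1+x_1(H-2)+x_2G\leq g$, which forces $H<2$. Substituting the bounds on $x_1$ and $x_2$ yields
\[
(3+g)H+(3-g)G\leq8g .
\]
With $S=3+g+G\geq3+g$, it follows that
\[
3-g-H\geq\frac{(3-g)S-8g}{3+g}\geq S\,\frac{9-8g-g^2}{(3+g)^2}.
\]
Target $2$ is covered with frequency $b+z$. Stationarity and \eqref{eq:cover} give $6(b+z)\geq f(3-g-H)+b(3-g-G)$. Hence
\[
S(b+3z)\geq Sb+6z\geq f(3-g-H).
\]
Combining the last two displays with \eqref{eq:budget}, we obtain
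\[
f\leq\frac{(3-g)(3+g)^2}{54+8g+2g^2}\leq\frac{19}{36}.
\]
The final inequality is equivalent to $54-172g+146g^2+36g^3\geq0$. It holds because $g\geq0$ and $172^2<4\cdot54\cdot146$.

\emph{Upper bound.} Put $\delta=\sqrt{84/(K-3)}$. It suffices to bound the loss by $1/4+2\delta$, so we may assume $\delta\leq1/2$. Use the notation of Lemma~\ref{le:two}, whose first case has no loss. By \eqref{eq:star}, we may assume $\theta>1/4$, and hence $\varepsilon<3$.

Let $\rho=r_k^+$. Whether or not $e^-$ is covered, $p_k=\rho/(\rho+\varepsilon)$. If $r\leq\rho$, then $\theta\leq p_k$, and \eqref{eq:star} bounds the loss by $1/4$. Otherwise, put
\[
\tau=\frac{r-\rho}{r+\varepsilon},\qquad F=\tau U+(1-\tau)U' .
\]
Then $-\tau\varepsilon+(1-\tau)r=\rho$ and $V_\infty=p_kU+(1-p_k)F$. We claim that $V_1\geq F-2\delta$. Together with $V_1\geq p_kU$, this gives the required bound
\[
V_\infty-V_1=p_k(U-V_1)+(1-p_k)(F-V_1)\leq p_k(1-p_k)+2\delta .
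\]

If $\tau\leq\delta$, the claim follows from $V_1\geq U'$. Let $\tau>\delta$, and take $j^*$ with $r_{j^*}=1$. Define
\[
(a_1,a_2,a_3)=(k,j,j^*),\qquad(\nu_1,\nu_2,\nu_3)=(\tau-\delta,\,1-\tau,\,\delta).
\]
Choose six distinct targets $s_1,s_2,s_3,d_1,d_2,d_3$ outside $\{k,j,j^*\}$ whose total probability under $p$ is at most $6/(K-3)$. If $e^-=(k,k)$, replace $d_1$ by $k$.

The defender is in \emph{phase $i$} if the last profile was $(d_i,a_i)$ or if it last covered $s_i$. In phase $i$, it covers $d_i$ with probability $1-\delta$ and $s_l$ with probability $\delta\nu_l$, for $l=1,2,3$. Outside the phases, it plays $p^{k\to j}$, defined as in Appendix~\ref{app:upper}.

If the attacker attacks $a_i$ in phase $i$, the phases have frequencies $\nu_i$. Its expected stage utilities in the three phases are $y_1\in[-\varepsilon,1]$, $y_2=r$, and $y_3=1$. Its mean utility is thus $g=\sum_i\nu_iy_i\geq\rho+\delta$. The defender earns at least $(1-\delta)\nu_1U+\nu_2U'\geq F-2\delta$.

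It remains to show that this is a best response. Let the potential be $h_i=(10+y_i-g)/\delta$ in phase $i$, and $0$ outside the phases. Since $|y_i-g|<4$, we have $12\leq6/\delta<h_i<14/\delta$. Also, $\delta\sum_l\nu_lh_l=10$. In phase $i$, attack $a_i$ returns $y_i+(1-\delta)h_i+10=g+h_i$, and every other attack returns at most $11$. Outside the phases, $k$ is never covered, so every return is strictly less than
\[
\rho+\frac6{K-3}\cdot\frac{14}\delta=\rho+\delta\leq g .
\]
Lemma~\ref{le:cert}(i) proves the claim. Because the bound outside the phases is strict, we may also cover $s_1$ there with a small additional probability. The play then enters the phases from every initial profile. \hfill$\square$

\subsection{Proof of Theorem \ref{th:n}}\label{app:n}

\emph{Lower bound.} Let $q=1/(2n)$, and set $U_d^c(k)=1$ and $U_d^u(k)=0$ for all $k$. Let
\[
\big(U_a^c(k),U_a^u(k)\big)=
\begin{cases}
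(-q/2,\ (1-q)/2), & k=1,\\
(1-1/q,\ 1), & k=2,\\
(-2,\ -1), & k\geq3.
\end{cases}
\]
Then $p=(1-q,q,0,\dots,0)$ and $v=0$. Mixing the profiles $(1,1)$ and $(1,2)$ gives $V_\infty\geq V:=1/(1+q/2)\geq4/5$.

Let $N$ be the set of profiles with $d=2$ or $a\geq3$. The quantity $u_d+Vu_a$ equals $V$ at $(1,1)$ and at uncovered attacks on target $2$. It is at most $V/2$ at every other profile, and in particular on $N$. Hence the data of Lemma~\ref{le:cert}(ii) satisfy
\[
V-u_d(\mu)\geq V\big(g+\mu(N)/2\big).
\]
Suppose that $V-u_d(\mu)<1/(20n)=q/10$. Then $g<q/8$ and $\mu(N)<q/4$. All interceptions other than $(1,1)$ lie in $N$, so
\[
1-\mu(1,1)\leq1-u_d(\mu)+\mu(N)<q/2+q/10+q/4<q .
\]
Let $w^*$ be the window consisting of $n$ copies of $(1,1)$. By stationarity and the union bound, $m(w^*)>1-nq=1/2$. Therefore $\pi(2|w^*)\leq2\mu(N)<q/2$. Inequality \eqref{eq:B} for attack $2$ at $w^*$ now gives $g+h(w^*)>1/2$.

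Start from a window with $h=0$, attack target $1$ for $n$ stages, and let $w_n$ be the resulting window. Summing \eqref{eq:B} gives
\[
ng\geq\mathbb E\Big[\sum\nolimits_{t=1}^nu_a(d_t,1)+h(w_n)\Big].
\]
Each stage pays $-q/2$, plus $1/2$ if the attack is uncovered. If some attack is uncovered, the bracket is at least $1/4$. Otherwise $w_n=w^*$, and the bracket is at least $1/4-g$. Thus $(n+1)g\geq1/4$, so $g\geq q/4$. This contradiction proves $V_\infty-V_n\geq1/(20n)$.

\emph{Upper bound.} Let the utilities on $E$ be arbitrary. The bound is trivial if $R=0$ or $n\leq5$. So let $n\geq6$, and normalize $u_d$ to have range $[0,1]$ and $u_a$ to have $v=0$. If $\max u_a=0$, then \eqref{eq:lp} is solved by a single profile with $u_a=0$, and repeating its defender action attains $V_\infty$. We may therefore assume $\max u_a=1$. Put $\kappa=3/(n-2)<1$.

We show that $V_n\geq u_d(\mu)$ for every distribution $\mu$ that has exactly three profiles in its support and satisfies $u_a(\mu)>\kappa$. This suffices. Indeed, an optimal vertex of \eqref{eq:lp} uses at most two profiles. Mix it with a profile with $u_a=1$, giving the latter a weight slightly above $\kappa$, and perturb the result if its support is too small. The defender's utility can then be made at least $V_\infty-\kappa$, up to an arbitrarily small error.

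\emph{Step 1: the plan.} Let $e_i=(d_i,a_i)$ be the three profiles, with indices taken modulo $3$. Choose $d_i'\neq d_i$, and put $e_i'=(d_i',a_i)$. In phase $i$, the attacker is to attack $a_i$ and the defender covers $d_i$, with one exception. When the window consists of $n$ copies of $e_i$, the defender covers $d_i'$ with probability $\delta/\mu(e_i)$. If it does so, phase $i+1$ starts at the next stage.

Phase $i$ thus consists of at least $n-1$ copies of $e_i$ followed by $e_i'$, and its mean length is $\mu(e_i)/\delta+O(n)$. As $\delta\to0$, the profile frequencies tend to $\mu$. Take $\delta$ small enough that the attacker's mean utility $g$ exceeds $\kappa$. Call a word of profiles \emph{legal} if it can occur in the plan. We need two facts.
\begin{enumerate}
\item[(a)] The last three profiles of a legal word determine the phase of the next stage. They have one of the forms $e_ie_ie_i$, $e_ie_ie_i'$, $e_ie_i'e_{i+1}$, and $e_i'e_{i+1}e_{i+1}$. Only the second form has two equal profiles followed by a different one, and it announces phase $i+1$. In the other forms, the last profile is some $e_l$, and the phase is $l$.
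\item[(b)] At least one of the defender's action sequences $1,2,1$ and $2,1,2$ never occurs in the plan. An action that differs from both its neighbors must be some $d_i'$. So the first sequence requires $d_i=d_{i+1}=1$ for some $i$, and the second requires $d_l=d_{l+1}=2$ for some $l$. With three phases, these cannot both hold.
\end{enumerate}
By (a), the plan is a Markov chain on the legal windows, and this chain is irreducible. Fix an absent sequence from (b) and call it the \emph{marker}.

\emph{Step 2: a threat with a clock.} After the attacker first departs from the plan, let the defender repeat a block of $n-2$ stages, consisting of the marker followed by $n-5$ draws from $p$. Then no legal window ever appears again, whatever the attacker does. The windows ending at the deviation and at the next two stages contain the deviation and its three predecessors, so they are illegal by (a). Every later window contains a complete marker.

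Index the stages of a block by $c\in\{0,\dots,n-3\}$. At position $c$, the attacker's expected utility is at most $\ell_c$, where $\ell_c=1$ for $c\leq2$ and $\ell_c=0$ otherwise. Put $\Phi(c)=\sum_{c'=c}^{n-3}(\ell_{c'}-\kappa)$. Since $\Phi(0)=0$, we have
\begin{equation}\label{eq:clock}
\kappa+\Phi(c)=\ell_c+\Phi(c+1),
\end{equation}
with positions taken modulo $n-2$.

\emph{Step 3: removing the clock.} Let $\Omega$ be the set of pairs $(w,c)$, consisting of the current window and the next position, that can occur during the threat. For each window $w$ appearing in $\Omega$, choose $c(w)$ to minimize $\Phi(c)$ subject to $(w,c)\in\Omega$. At $w$, let the defender play the action of position $c(w)$, and put $h(w)=\Phi(c(w))$.

Every possible successor $w'$ satisfies $(w',c(w)+1)\in\Omega$, so $h(w')\leq\Phi(c(w)+1)$. By \eqref{eq:clock} and $g>\kappa$, inequality \eqref{eq:B} holds on these windows, and play cannot leave them. All of them are illegal.

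On legal windows, let the defender follow the plan. The Poisson equation of this irreducible chain provides a potential that makes \eqref{eq:B} an equality for the prescribed attack. It remains an equality if a constant is added on all legal windows. Any other attack leads to a window appearing in $\Omega$ and returns at most $1+\max\Phi$. Hence \eqref{eq:B} holds for all attacks once the constant is large enough.

Start from a legal window, and define the strategy arbitrarily on the remaining windows, which are never reached. By Lemma~\ref{le:cert}(i), following the plan is a best response to this memory-$n$ strategy. Letting $\delta\to0$ gives $V_n\geq u_d(\mu)$. \hfill$\square$

\end{document}
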